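# AUDITING ACCURACY CHANGE AFTER THE ADVICE: REPEATED EXPOSURE AND A THRESHOLD AT ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Records of AI advice and final human decisions do not determine how much the advice changed accuracy. Can the missing information be recovered after the decision has been made? We answer this question in the activation–integration model, assuming that a person who disagrees with the advice uses it with probability at most $\alpha$. We first consider showing the same advice again and recording when people switch. For any number of repetitions, we give the sharp bounds on accuracy change in closed form, without knowing how people integrate advice. These bounds shrink to a point for every population if and only if $\alpha\le 1/2$. Knowing the behavioral model exactly and observing each person's complete final state leaves this threshold unchanged: at agreement rate $g$, the largest remaining width is $\min\{g,(2\alpha-1)_+(1-g)/(1-\alpha)\}$. We then determine the minimax error from $n$ repeated-advice records. It has order $n^{-(1-2\alpha)/(2-2\alpha)}/\sqrt{\log n}$ below the threshold, equals $(1+o(1))/\log n$ at the threshold, and tends to $1-1/(2\alpha)$ above it.

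## 1 INTRODUCTION

A person who ends a trial agreeing with an AI system may have been persuaded by it or may have agreed all along. Anonymous (2026) shows that this ambiguity leaves the change from initial to final accuracy undetermined over a range as wide as the final agreement rate. That work narrows the range with sampled initial judgments and with behavioral restrictions calibrated on such judgments. One restriction is the activation–integration model of Vodrahalli et al. (2022), in which people first decide whether to use advice and then decide how far to move.

However, asking for a judgment before the advice can alter the decision under audit (Fogliato et al., 2022), and asking people to recall it afterward invites hindsight bias (Fischhoff, 1975). A measurement of current behavior, taken once the final decision has been logged, can neither alter that decision nor suffer from faulty recall. This leads to our question: how much of the accuracy change can be recovered from the state in which the advice leaves people?

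We study two sources of post-advice information. The first is a simple design, in which people who still disagree are shown the same advice again. The second is an idealized benchmark, in which the analyst knows the behavioral model and sees each person's entire final state. Both reduce to one latent variable, the number of effective exposures needed to change a person's answer. Our contributions are:

- We derive sharp bounds on accuracy change from any number of repetitions, together with their exact worst-case width. No judgment is elicited before the advice, and the integration mechanism is unknown.
- We show that, in the worst case, a perfectly known model has the same identifying power as unlimited repetition. It guarantees identification exactly when the activation ceiling is at most one half. Above one half, identification on a finite response scale can require a sample exponential in the number of response levels.
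- We determine the minimax error of the repeated-advice design in all three regimes, including the logarithmic factor below the threshold and the leading constant at it.

## 2 ACCURACY CHANGE UNDER AN ACTIVATION CEILING

A trial has ground truth $y$, AI recommendation $\hat y_{\rm a}$, pre-advice judgment $\hat y_{\rm h}$, and final decision $\hat y$. All four lie in a finite set with at least two labels. The final-only record is $o=(y,\hat y_{\rm a},\hat y)$, and the context is $z=(y,\hat y_{\rm a})$. The target and the agreement rate are

$$\Delta=\Pr(\hat y=y)-\Pr(\hat y_{\rm h}=y),\qquad g=\Pr(\hat y=\hat y_{\rm a}).$$

We describe a trial by a state $r$ in an arbitrary measurable space. The state determines the context and the person's current label $\ell(r)$. It may also contain the person, the item, confidence, and the memory of earlier uses of the advice. One exposure to the advice applies the kernel

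$$K(r,\cdot)=[1-a(r)]\,\delta_r+a(r)\,B(r,\cdot), \tag{1}$$

where $a$ is the activation probability and $B$ is the integration kernel. For a given $\alpha\in(0,1)$, we maintain two restrictions.

- **Keep-or-adopt.** The kernel $B$ preserves the context, and it either keeps the label or replaces it by $\hat y_{\rm a}$.
- **Activation ceiling.** We have $a(r)\le\alpha$ whenever $\ell(r)\ne\hat y_{\rm a}$.

A *model* is such a kernel together with an arbitrary distribution for the pre-advice state $r_0$. With $r_j\sim K(r_{j-1},\cdot)$, we have $\hat y_{\rm h}=\ell(r_0)$ and $\hat y=\ell(r_1)$. Define the activation odds and the *stake* of a state by

$$\omega=\frac{\alpha}{1-\alpha},\qquad \sigma(r)=\mathbf 1\{\hat y_{\rm a}=y\}-\mathbf 1\{\ell(r)=y\}.$$

The stake is the accuracy gained by switching to the advice, so $\Delta=\mathbb E[\sigma(r_0)-\sigma(r_1)]$.

On disagreeing states, the ceiling lets us write $K=(1-\alpha)I+\alpha Q$ for the Markov kernel $Q=(1-a/\alpha)I+(a/\alpha)B$. We call a step of $Q$ an *effective exposure*. The *resistance* $T\in\{0,1,\dots,\infty\}$ is the number of effective exposures needed to reach agreement from $r_0$. Thus $T=0$ exactly when $\hat y_{\rm h}=\hat y_{\rm a}$.

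**Lemma 1 (Reduction to resistance).** *Every model can be realized with independent Bernoulli$(\alpha)$ variables $\xi_1,\xi_2,\dots$, independent of $(r_0,T)$, so that the label after $j$ exposures is $\hat y_{\rm a}$ if $\xi_1+\dots+\xi_j\ge T$ and is $\hat y_{\rm h}$ otherwise. Conversely, every distribution of $(y,\hat y_{\rm a},\hat y_{\rm h},T)$ with $\{T=0\}=\{\hat y_{\rm h}=\hat y_{\rm a}\}$ arises from a model.*

The converse uses the *countdown kernel*. Its state consists of the context, the label, and the remaining resistance. With probability $\alpha$ it lowers a positive resistance by one, and the label switches when the resistance reaches zero.

## 3 NARROWING THE BOUNDS WITH POST-ADVICE INFORMATION

People who switched at the first exposure had resistance one. Others with resistance one were not effectively exposed, so they still disagree. Counting this second group would reveal the size of the first. The difficulty is that people who began with resistance two and moved one step now look the same as the second group. Correcting for them introduces people with resistance three, and so on. Each correction multiplies by $-\omega$, which explains the role of $\omega=1$, that is, $\alpha=1/2$.

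### 3.1 Repeating the Advice

After logging the final decision, show the same advice up to $k$ more times and stop at agreement. We assume that these follow-ups obey the same unknown kernel. Let

$$M=\inf\{m\ge0:\ell(r_{m+1})=\hat y_{\rm a}\}$$

be the number of follow-ups needed. The record is $o^{(k)}=(o,\min\{M,k+1\})$. The case $k=0$ gives final-only data, and we also allow $k=\infty$.

**Sharp bounds.** A *cell* $c$ is a value of $o$ with $\hat y\ne\hat y_{\rm a}$. Write $\sigma_c$ for its stake, and write $c\in z$ when its context is $z$. The observable probabilities are

$$p_c=\Pr(o=c),\qquad p_{c,m}=\Pr(o=c,M=m),\qquad g_z=\Pr(z,\hat y=\hat y_{\rm a}).$$

For $1\le t\le k$, define

$$\nu_{c,t}=\alpha^{-t}\sum_{m=1}^t\binom{t-1}{m-1}(\alpha-1)^{t-m}p_{c,m}. \tag{2}$$

This is the mass in cell $c$ with remaining resistance $t$. For finite $k$, let $\nu_{c,k+1}=p_c-\sum_{t\le k}\nu_{c,t}$ collect the rest. For integers $0\le j\le k+1$, set

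$$A_{c,j}=\sum_{t=1}^{j}(-1)^{t-1}\omega^t\nu_{c,t},\qquad L_c=\sup_{j\ \rm even}A_{c,j},\qquad U_c=\inf_{j\ \rm odd}A_{c,j}.$$

**Proposition 1 (Sharp bounds from repeated advice).** *For any distribution of $o^{(k)}$ generated by a model, the sharp identified set is the interval*

$$\mathbf I^{(k)}_\Delta=\Big\{\sum_c\sigma_cs_c:\ L_c\le s_c\le U_c\ \text{for all }c,\quad \sum_{c\in z}s_c\le g_z\ \text{for all }z\Big\}. \tag{3}$$

Here $s_c$ is the mass that left cell $c$ at the first exposure. With a single follow-up, the bounds on it are

$$\max\Big\{0,\ \frac{p_{c,1}-\alpha^2p_c}{(1-\alpha)^2}\Big\}\ \le\ s_c\ \le\ \frac{p_{c,1}}{1-\alpha}. \tag{4}$$

**The value of each repetition.** The next result gives the precision that can be guaranteed before any follow-up data are collected.

**Proposition 2 (Worst-case width).** *Among all models with agreement rate $g$, the largest width of $\mathbf I^{(k)}_\Delta$ is*

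$$\min\{g,\ \gamma_k(1-g)\},\qquad \gamma_k=\Big(\sum_{j=1}^{k+1}\omega^{-j}\Big)^{-1}. \tag{5}$$

*In particular, $\gamma_0=\omega$ and $\gamma_\infty=(\omega-1)_+$. Unlimited repetition identifies $\Delta$ in every model if and only if $\alpha\le1/2$.*

The factor $\gamma_k$ decreases geometrically below the threshold, equals $1/(k+1)$ at it, and has a positive limit above it. For $g<1$, letting $\alpha\to1$ recovers the width $g$ of Anonymous (2026, Proposition 1).

### 3.2 A Known Behavioral Model

One might attribute the failure above one half to the unknown kernel or to recording only labels. We therefore suppose that $K$ is known and that the complete final state $r_1$ is observed.

**Proposition 3 (Identification under a known kernel).**

*(a) Among all models with agreement rate $g$, the largest width of the identified set is*

$$\min\{g,\ (\omega-1)_+(1-g)\}.$$

*(b) If $\alpha\le1/2$, then $\Delta=\mathbb E\,\phi(r_1)$ for the score*

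$$\phi(r)=-\sigma(r)\,\mathbb E\big[(-\omega)^T\mathbf 1\{T<\infty\}\mid r_0=r\big]. \tag{6}$$

*Its average over $n$ independent trials has variance at most $\omega^2(1-g)/n$, on any state space.*

*(c) Suppose $\alpha\le1/2$, but $r_1$ is generated by another context-preserving kernel $K'$ with $\mathbb E\,\mathrm{TV}(K'(r_0,\cdot),K(r_0,\cdot))\le\varepsilon$. Then the absolute bias of this average is at most $\varepsilon/(1-\alpha)$.*

In the worst case, moving from a bare ceiling to a perfect model replaces $\omega$ by $(\omega-1)_+$ in the width. When $\alpha\ge1/(2-g)$, a perfect model can leave the full width $g$ intact. The populations that attain the endpoints have the same distribution of complete final states. No later measurement that depends only on those states can distinguish them.

**Bayesian updating.** Identification can fail under a standard integration rule. Consider a binary task with correct advice, and let the state be the person's log-odds in favor of the AI label. An activated person applies Bayes' rule by adding a fixed positive log-likelihood ratio. Suppose that activation is $\alpha>1/2$ for people who disagree and $\alpha'\in(0,1/2)$ for people who agree. Then there are two populations with identical distributions of final beliefs, one with $\Delta>0$ and one with $\Delta=0$ (Appendix A.4).

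**Finite response scales.** Say that a kernel has *depth $d$* if its states can be assigned levels $0,\dots,d$ so that level zero consists of the agreeing states and every activated move from a positive level lowers the level. An example is a confidence scale with $d$ positions opposed to the advice, on which activated responses move toward the advice. Every known kernel of finite depth identifies $\Delta$, but the threshold reappears in the sample size.

**Proposition 4 (Cost of a finer scale).** *Fix $\alpha>1/2$. For the least favorable known kernel of depth $d$, the minimax expected absolute error from $n$ independent final states has order*

$$\min\{1,\ \omega^d/\sqrt n\},$$

*with constants depending only on $\alpha$.*

Each additional response level can therefore multiply the required sample size by $\omega^2$. For $\alpha\le1/2$, Proposition 3(b) gives a guarantee that does not depend on the scale.

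### 3.3 Estimation from Repeated Advice

We return to the design of Section 3.1, where the kernel is unknown. The coefficients in Eq. 2 grow exponentially, so estimation is harder than the population bounds suggest. Let

$$R_{n,k}=\inf_{\widehat\Delta}\ \sup_{\text{models}}\ \mathbb E|\widehat\Delta-\Delta|$$

be the minimax error from $n$ independent records $o^{(k)}$. Logarithms are natural.

**Theorem 1 (Minimax error in the three regimes).** *Fix $\alpha$, and let $k=k_n\ge(\log n)^2/[\alpha(1-\alpha)]^2$, with $k=\infty$ allowed. As $n\to\infty$,*

$$R_{n,k}\ \begin{cases}\ \asymp\ n^{-\frac{1-2\alpha}{2(1-\alpha)}}\,(\log n)^{-1/2}, & \alpha<1/2,\\[4pt] \ =\ (1+o(1))/\log n, & \alpha=1/2,\\[4pt] \ \to\ 1-1/(2\alpha), & \alpha>1/2.\end{cases} \tag{7}$$

*The constants in the first line depend only on $\alpha$. The lower bounds hold for every $k$.*

Appendix B constructs explicit estimators. The comparison with Proposition 3 shows what a behavioral model contributes. It has the same identification threshold as repeated advice, but at that threshold it reduces the error from order $1/\log n$ to at most $1/\sqrt n$.

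## 4 IMPLICATIONS FOR STUDY DESIGN

This section evaluates the formulas above and uses no new human data.

**A few repetitions provide most of the guaranteed narrowing.** Table 1 applies Eq. 5 at $g=0.84$, the pooled agreement rate that Anonymous (2026) reports for the data of Vodrahalli et al. (2022).

Table 1: **Worst-case width in percentage points at $g=0.84$.** The width without an activation ceiling is 84.

| Ceiling $\alpha$ | $k=0$ | $k=1$ | $k=2$ | $k=4$ | $k=\infty$, or known kernel |
|---|---|---|---|---|---|
| 0.50 | 16.0 | 8.0 | 5.3 | 3.2 | 0 |
| 0.60 | 24.0 | 14.4 | 11.4 | 9.2 | 8.0 |
| 0.75 | 48.0 | 36.0 | 33.2 | 32.1 | 32.0 |
| 0.90 | 84.0 | 84.0 | 84.0 | 84.0 | 84.0 |

**One repetition can determine the sign.** Consider a constructed binary example with correct agreement $0.6$, incorrect agreement $0.2$, and two cells of mass $0.1$, one with correct advice and one with incorrect advice. Final-only records allow $\Delta\in[-0.2,0.6]$. The ceiling $\alpha=1/2$ narrows this to $[-0.1,0.1]$. If one follow-up moves mass $0.04$ to correct advice and $0.02$ to incorrect advice, Eq. 4 gives $[0.02,0.08]$. At $\alpha=0.6$, the same records give $[-0.025,0.10]$, so results should be reported over a range of ceilings.

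**The regime above the threshold is empirically relevant.** Vodrahalli et al. (2022, Tables 3–4) report average activation between 34.0% and 54.5% under AI advice, and find more activation when advice contradicts the initial response. This asymmetry has the direction used in our Bayesian example. An average is not a ceiling, so these figures do not justify assuming $\alpha\le1/2$. Proposition 1 applies at every ceiling, and for a particular population it can be much tighter than Table 1.

## 5 RELATED WORK

The closest work is Anonymous (2026), from which we take the target, the keep-or-adopt restriction, and the kernel form of the activation–integration model. Its Proposition 10 characterizes identification for a given finite kernel through linear algebra, and its Appendix A.2 solves the case of a known, constant switching probability. We treat all kernels under a ceiling, allow the kernel to be unknown, and determine the sampling cost. Other approaches use unaided judgments (Tejeda et al., 2022) or randomize assistance (Ben-Michael et al., 2025). Wang & Baiocchi (2026) study repeated exposure across different cases, whereas we repeat advice within one case. Extrapolating from further applications of a process has precedents in survey callbacks (Drew & Fuller, 1980) and measurement-error correction (Cook & Stefanski, 1994).

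Berthet & Kanade (2018) study inference about the initial distribution of a known finite reversible chain. It is classical that a kernel with all activation probabilities at most $\alpha<1/2$ is invertible, with inverse norm at most $1/(1-2\alpha)$ (Varah, 1975). Proposition 3 avoids the divergence of this bound, includes the endpoint, and gives the exact worst-case loss beyond it. Lemma 1 is an instance of uniformization (Jensen, 1953). The null vector in our Bayesian example has the form of the interface state of Su et al. (1979).

Our alternating sums resemble the estimator of Good & Toulmin (1956), whose behavior also changes when a ratio passes one. The complex-analytic approach to such problems was developed for population recovery and unseen species (Moitra & Saks, 2013; Polyanskiy et al., 2017; Polyanskiy & Wu, 2019; Eriksson, 2026). The exponent in the first line of Eq. 7 is the one suggested by the three-lines argument of Polyanskiy et al., and our lower bound follows their use of analytic perturbations. Those results concern different observation processes and determine the nonparametric rates up to logarithmic factors. In our problem, the evaluation point reaches the boundary of the domain of analyticity at $\alpha=1/2$ and then leaves it, which produces the other two regimes. Our estimator is a Carleman-type continuation formula (Aizenberg, 1993).

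## 6 CONCLUSION AND DISCUSSION

Under an activation ceiling, post-advice information determines accuracy change in every population exactly when the ceiling is at most one half. Repeating the advice gives sharp bounds at any ceiling. A perfect behavioral model can improve precision greatly, but it does not move the threshold.

The positive results depend on substantive assumptions. The ceiling must be supplied, and our sampling results treat trials as independent. The repeated-advice design also requires that ignored advice leave no trace and that stating a decision not change how a person responds to the next exposure. With one follow-up, this last requirement is easy to relax. Both bounds in Eq. 4 increase with $p_{c,1}$, so if the follow-up distorts that probability by at most a factor $\Gamma$, they remain valid with $p_{c,1}/\Gamma$ on the left and $\Gamma p_{c,1}$ on the right. How large such distortions are in practice is an experimental question that we have not addressed.

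## REPRODUCIBILITY STATEMENT

The appendices prove all results. Table 1 follows from Eq. 5, and the constructed example follows from Eqs. 3–4.

---

**Appendix roadmap.** Appendix A proves the identification results and Proposition 4. Appendix B proves Theorem 1. The constant $C$ may change between lines and may depend on $\alpha$ and on fixed auxiliary functions. It never depends on $n$, $d$, or $\tau$.

## A IDENTIFICATION PROOFS

### A.1 Reduction to resistance

**Proof of Lemma 1.** Run a $Q$-chain from $r_0$ until it first agrees with the advice, at step $T$. Draw the $\xi_j$ independently, and advance one step along this path at each exposure with $\xi_j=1$. Until agreement, the resulting process has kernel $(1-\alpha)I+\alpha Q=K$. By keep-or-adopt, its label is $\hat y_{\rm h}$ before agreement and remains $\hat y_{\rm a}$ afterward. The countdown kernel, with $\infty-1=\infty$, proves the converse. □

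### A.2 Sharp bounds

**Proof of Proposition 1.** Fix a cell and omit its subscript. Let $V=(T-\xi_1)_+$ be the remaining resistance. Given $V=t<\infty$, the count $M$ is a sum of $t$ independent geometric waiting times, each with generating function $w=\alpha x/[1-(1-\alpha)x]$. Hence, as formal power series,

$$\sum_{m\ge1}p_{c,m}x^m=\sum_{t\ge1}\Pr(o=c,V=t)\,w^t.$$

Substituting $x=w/[\alpha+(1-\alpha)w]$ shows that Eq. 2 equals $\Pr(o=c,V=t)$. The relation is triangular and invertible. Two models therefore give the same distribution of $o^{(k)}$ exactly when they share all $g_z$, all $p_c$, and all $\nu_{c,t}$ with $t\le k$.

Let $\pi_t=\Pr((y,\hat y_{\rm a},\hat y_{\rm h})=c,\ T=t)$, and let $\bar\pi$ be the corresponding mass with $T>k+1$. Lemma 1 gives

$$s=\alpha\pi_1,\qquad \nu_t=(1-\alpha)\pi_t+\alpha\pi_{t+1}\ \ (1\le t\le k),\qquad \nu_{k+1}=(1-\alpha)\pi_{k+1}+\bar\pi. \tag{8}$$

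This system is equivalent to

$$s-A_j=(-\omega)^j\alpha\pi_{j+1}\ \ (0\le j\le k),\qquad s-A_{k+1}=(-\omega)^{k+1}\bar\pi. \tag{9}$$

Indeed, the case $j=0$ is $s=\alpha\pi_1$, and successive differences of Eq. 9 are the remaining equations in Eq. 8. For $k=\infty$, omit the last equation of each system.

The masses in Eq. 9 are nonnegative exactly when $L\le s\le U$. The mass with $T=0$ in context $z$ is $g_z-\sum_{c\in z}s_c$, which must also be nonnegative. Since $\Delta=\sum_c\sigma_cs_c$, every compatible value lies in Eq. 3.

Conversely, take any $(s_c)$ allowed by Eq. 3 and define the masses by Eq. 9. Put $\bar\pi$ at $T=\infty$. When $k=\infty$, put $\Pr(o=c,M=\infty)$ there instead. Summing Eq. 8 shows that the pre-advice mass of cell $c$ is $p_c+s_c$. Assigning $g_z-\sum_{c\in z}s_c$ to $T=0$ therefore gives a probability distribution. Under the countdown kernel, it reproduces the records and has the chosen value of $\Delta$. □

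Each incorrect-advice context has one cell with stake $-1$, and its other cells have stake zero. Writing $z(c)$ for the context of $c$, the endpoints of Eq. 3 are thus

$$\begin{aligned}\underline\Delta&=\sum_{\sigma_c=1}L_c-\sum_{\sigma_c=-1}\min\Big\{U_c,\ g_{z(c)}-\sum_{c'\in z(c),\,c'\ne c}L_{c'}\Big\},\\ \overline\Delta&=\sum_{z:\,\hat y_{\rm a}=y}\min\Big\{g_z,\ \sum_{c\in z}U_c\Big\}-\sum_{\sigma_c=-1}L_c.\end{aligned} \tag{10}$$

### A.3 Worst-case width

**Proof of Proposition 2.** Nonzero stakes have a common sign within each context, so the width is at most $\sum_zg_z=g$. It is also at most $\sum_c(U_c-L_c)$.

In one cell, put $W=U-L$ and consider the nonnegative masses defined by Eq. 9 at $s=L$. Since $1/\alpha=1+\omega^{-1}$,

$$\pi_{j+1}\ge W(\omega^{-j}+\omega^{-j-1})\ \ \text{for odd }j\le k,\qquad \bar\pi\ge W\omega^{-k-1}\ \ \text{for finite even }k. \tag{11}$$

The right sides sum to $W\sum_{j=1}^{k+1}\omega^{-j}$. All these masses have $T\ge2$ and remain in the cell after one exposure, so their sum is at most $p_c$. Thus $U_c-L_c\le\gamma_kp_c$. Summing over cells proves the upper bound.

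For attainment, use one correct-advice context and one wrong label, and set $W=\min\{g,\gamma_k(1-g)\}$. Assign the masses on the right of Eq. 11, whose total is at most $1-g$. Put mass $g$ at $T=0$ and the remainder at $T=\infty$. This model has $s=0$ and agreement rate $g$. Equation 9 gives $L=0$ and $U\ge W$, so its identified set contains $[0,W]$. □

### A.4 Known kernels

**Proof of Proposition 3.** (a) The kernel and the distribution of $r_1$ determine the distribution of $o^{(\infty)}$. The identified set is therefore contained in $\mathbf I^{(\infty)}_\Delta$. For the countdown kernel, $r_1=(o,V)$, and Appendix A.2 shows that its distribution is determined by that of $o^{(\infty)}$. All constructions in Appendices A.2–A.3 use this kernel, so it attains the width in Proposition 2.

(b) Let $\psi(r)$ be the conditional expectation in Eq. 6. It equals one on agreeing states. On disagreeing states, $|\psi|\le\omega$, and conditioning on the first $Q$-step gives $\psi=-\omega Q\psi$. Hence $K\psi=0$ on those states.

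Put $b=\sigma(1-\psi)$. From a disagreeing state $r$, the next state either has the same stake or has $\psi=1$. Therefore

$$Kb(r)=\sigma(r)\,K(1-\psi)(r)=\sigma(r).$$

On agreeing states, $Kb$ and $\sigma$ both vanish. It follows that $\Delta=\mathbb E[b(r_1)-\sigma(r_1)]=\mathbb E\,\phi(r_1)$. The score is zero on agreement and at most $\omega$ in absolute value elsewhere, which gives the variance bound.

(c) Under $K'$, the bias is $\mathbb E[(K'b-Kb)(r_0)]$. Within each context, $b$ takes values in an interval of length $1+\omega=1/(1-\alpha)$. □

**The Bayesian example.** Measure log-odds in units of the update, and index the state $1/2-t$ by $t\in\mathbb Z$. States with $t\ge1$ disagree, and activation sends $t$ to $t-1$. With $\omega'=\alpha'/(1-\alpha')$, define

$$\eta_t=(-\omega)^{1-t}/\alpha\ \ (t\ge1),\qquad \eta_t=(-\omega')^{1-t}/\alpha'\ \ (t\le0).$$

This sequence is summable because $\omega'<1<\omega$. Substitution gives $[1-a(t)]\eta_t+a(t+1)\eta_{t+1}=0$ for every $t$, so one exposure maps $\eta$ to zero. In particular, $\sum_t\eta_t=0$. The normalized positive and negative parts of $\eta$ thus have the same final-state distribution. Only the positive part has mass at $t=1$, so only that population has $\Delta>0$.

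### A.5 A two-point bound and finite scales

The following form of Le Cam's method is used here and in Appendix B. Work with the countdown kernel, one correct-advice context, and one wrong label. A model is then a distribution $\pi$ of $T$, and $\Delta=\alpha\pi_1$.

**Lemma 2.** *Let $(\eta_t)_{t\ge0}$ be real and summable with sum zero. Let $S\ge\|\eta\|_1/2$ be positive, and let $\epsilon\in(0,1)$. Let $F$ and $P^0$ be the measures induced on a discrete observation by $\eta$ and by a distribution $\pi^0$. Every estimator based on $n$ independent observations has worst-case expected absolute error at least*

$$\frac{(1-\epsilon)\,\alpha|\eta_1|}{2S}\left[1-\Big(\frac{n}{\epsilon S^2}\sum_m\frac{F_m^2}{P^0_m}\Big)^{1/2}\right].$$

*Proof.* Let $\eta^\pm$ be the positive and negative parts of $\eta$. Set $\pi^\pm=(1-\epsilon)\eta^\pm/S+\kappa\pi^0$, where $\kappa\ge\epsilon$ makes both masses one. The two targets differ by $(1-\epsilon)\alpha|\eta_1|/S$. The observation distributions have $\chi^2$-divergence at most $(\epsilon S^2)^{-1}\sum_mF_m^2/P_m^0$.

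By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the two samples have total variation distance at most $\sqrt{n\chi^2}$. Integrating the triangle inequality over their common mass shows that the two errors sum to at least the target separation times $1-\mathrm{TV}$. □

**Proof of Proposition 4.** For the upper bound, put $\psi=1$ at level zero, and define $\psi=-\frac{a}{1-a}B\psi$ recursively on higher levels. Then $|\psi|\le\omega^d$, and $K\psi=0$ on disagreeing states. As in Appendix A.4, $-\sigma(r_1)\psi(r_1)$ is unbiased for $\Delta$. Its sample mean has error at most $\omega^d/\sqrt n$, and the zero estimator has error at most one.

For the lower bound, use the countdown kernel on $\{0,\dots,d\}$. Set $\eta_t=(-\omega)^{1-t}$ for $1\le t\le d$, and choose $\eta_0$ to make the sum zero. Then $\|\eta\|_1\le C$. After one exposure, the perturbation vanishes except at levels $0$ and $d$, where its magnitude is $\alpha\omega^{-d}$. With $\pi^0$ uniform on $\{0,d\}$, we obtain $\sum_mF_m^2/P_m^0\le C\omega^{-2d}$. Apply Lemma 2 with $\epsilon=1/2$ and $S=C'\max\{1,\sqrt n\,\omega^{-d}\}$ for a sufficiently large $C'$. □

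## B MINIMAX ESTIMATION

### B.1 Above the threshold

The maximum of Eq. 5 over $g$ is $\gamma_k/(1+\gamma_k)$. For $\alpha>1/2$, this decreases to $2-1/\alpha$ as $k\to\infty$. By Proposition 2, there are two models with the same distribution of $o^{(\infty)}$ whose targets differ by $2-1/\alpha$. Hence $R_{n,k}\ge1-1/(2\alpha)$.

For a fixed finite $k_0$, the formulas in Eq. 10 are Lipschitz functions of the finitely many probabilities of $o^{(k_0)}$. Their plug-in midpoint has worst-case error at most $\gamma_{k_0}/[2(1+\gamma_{k_0})]+O(n^{-1/2})$. Letting $n\to\infty$ and then $k_0\to\infty$ proves the third line of Eq. 7.

### B.2 Analytic preliminaries

From now on, $\alpha\le1/2$ and $\rho=1/2-\alpha$. Parametrize the variables of Appendix A.2 by

$$x=1-\frac{\alpha}{\zeta},\qquad w=\frac{\alpha x}{1-(1-\alpha)x}=\frac{\zeta-\alpha}{\zeta+1-\alpha}.$$

Then $|x|\le1$ exactly when $\operatorname{Re}\zeta\ge\alpha/2$, and $|w|\le1$ exactly when $\operatorname{Re}\zeta\ge-\rho$. Given $T=t\in[1,\infty)$, the count $M+1$ is a sum of $t$ geometric waiting times. For $|x|\le1$, it follows that

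$$\mathbb E[x^M\mid T=t]=w^{t-1}\frac{\zeta}{\zeta+1-\alpha}=w^{t-1}[\alpha+(1-\alpha)w]. \tag{12}$$

**Lemma 3.** *If $\chi$ is a Schwartz function with $\chi(0)=0$, then for all $\lambda\ge1$ and $m\ge0$,*

$$\Big|\int_{\mathbb R}e^{i(\lambda u-2m\arctan u)}\chi(u)\,du\Big|\le C_\chi\lambda^{-1/2}.$$

*Proof.* We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). Suppose that a smooth real phase $\Phi$ on $[u_0,u_1]$ satisfies either $|\Phi''|\ge\mu^2$, or $|\Phi'|\ge\mu$ with $\Phi'$ monotone. Then, with an absolute constant,

$$\Big|\int_{u_0}^{u_1}e^{i\Phi}\chi\Big|\le C\mu^{-1}\Big(|\chi(u_1)|+\int_{u_0}^{u_1}|\chi'|\Big).$$

Take $\Phi=\lambda u-2m\arctan u$. If $m\le\lambda/4$, then $\Phi'\ge\lambda/2$ and $\Phi'$ is monotone on each half-line. The integral is then $O(1/\lambda)$.

If $m>\lambda/4$, then $|\Phi''|\ge\lambda|u|/(1+u^2)^2$. On $2^j\le|u|\le2^{j+1}$, the amplitude factor is $O(\min\{2^j,2^{-3j}\})$, because $\chi$ vanishes at zero and decays rapidly. This range contributes at most

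$$C\lambda^{-1/2}\,2^{-j/2}(1+4^{j+1})\min\{2^j,2^{-3j}\},$$

which is summable over $j\in\mathbb Z$. □

The next lemma is a version of Carlson's classical inequality.

**Lemma 4.** *Suppose a $2\pi$-periodic function is bounded by $A$ and has Lipschitz constant at most $A\tau$, where $\tau\ge1$. Its Fourier coefficients satisfy*

$$\sum_m(\tau+|m|)^2|c_m|^2\le4A^2\tau^2,\qquad \sum_m|c_m|\le4A\sqrt\tau.$$

*Proof.* Parseval's identity for the function and its derivative gives the first bound. The second follows from Cauchy–Schwarz and $\sum_{m\in\mathbb Z}(\tau+|m|)^{-2}\le3/\tau$. □

### B.3 Upper bounds

**The estimator.** Set $\tau=\log n/(1-\alpha)$. In each regime we choose an entire function $G$ that is real on the real axis, has Gaussian decay in every vertical strip, and satisfies

$$G(0)=1,\qquad |G(\alpha+iu)|\le Ce^{\alpha\tau}(1+u^2)e^{-u^2}. \tag{13}$$

Define real weights and an estimator by

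$$f(m)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\alpha/2}x^m\,\frac{G(\zeta)}{\zeta}\,d\zeta,\qquad \widehat\Delta=-\frac1n\sum_{j=1}^n\sigma(r_{1,j})\,f(M_j)\,\mathbf 1\{M_j\le k\},$$

with $f(\infty)=0$. The stake $\sigma(r_{1,j})$ is a function of the final-only record of trial $j$.

Without the truncation at $k$, a trial's score minus its accuracy change is

$$-\sigma(r_0)\big[f(M)+(1-f(0))\mathbf 1\{M=0\}\big].$$

This vanishes when $T=0$ or $T=\infty$. For the other values of $T$, Eq. 12 and Fubini's theorem give

$$\beta(t):=\mathbb E[f(M)\mid T=t]=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=-\rho}w^{t-1}\frac{G(\zeta)}{\zeta+1-\alpha}\,d\zeta. \tag{14}$$

Here we have shifted the contour. This is permitted because the only possible pole, $\alpha-1$, lies to the left of $-\rho$. Bounding the bias and the standard deviation separately yields

$$\mathbb E|\widehat\Delta-\Delta|\le\sup_{t\ge1}|\beta(t)|+|1-f(0)|+\sup_{m>k}|f(m)|+\frac{\sup_m|f(m)|}{\sqrt n}. \tag{15}$$

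**Truncation.** Shift the integral defining $f$ to $\zeta=\alpha+iu$. On this line, $|x|^2=1-\alpha^2/(\alpha^2+u^2)$, so

$$|x|^me^{-(\alpha^2+u^2)/2}\le\exp\Big(-\frac{m\alpha^2}{2(\alpha^2+u^2)}-\frac{\alpha^2+u^2}{2}\Big)\le e^{-\alpha\sqrt m}.$$

Equation 13 gives $|f(m)|\le Ce^{\alpha(\tau-\sqrt m)}$. By the assumption on $k$, the third term of Eq. 15 is at most $C/n$.

**Below the threshold.** Choose

$$G(\zeta)=(1-2\zeta/\alpha)(1+\zeta/\rho)\,e^{\tau\zeta+\zeta^2}.$$

On the line $\zeta=\alpha(1+iu)/2$, we have $x=-e^{-2i\arctan u}$. On the line $\zeta=-\rho+iu/2$, we have $w=-e^{-2i\arctan u}$. On each line, removing the factor $e^{\tau\zeta}$ and the power of $x$ or $w$ leaves a fixed Schwartz amplitude that vanishes at $u=0$. For large $n$, Lemma 3 with $\lambda=\alpha\tau/2$ and $\lambda=\tau/2$ gives

$$\sup_m|f(m)|\le C\tau^{-1/2}e^{\alpha\tau/2},\qquad \sup_t|\beta(t)|\le C\tau^{-1/2}e^{-\rho\tau}.$$

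Shifting the integral for $f(0)$ to $\operatorname{Re}\zeta=-\rho$ crosses a pole with residue $G(0)=1$. Lemma 3 with $m=0$ then gives $|1-f(0)|\le C\tau^{-1/2}e^{-\rho\tau}$. Finally,

$$e^{\alpha\tau/2}/\sqrt n=e^{-\rho\tau}=n^{-\frac{1-2\alpha}{2(1-\alpha)}}.$$

Equation 15 now proves the first upper bound.

**At the threshold.** Here $\tau=2\log n$. Fix $\epsilon\in(0,1/2)$ and a smooth probability density $q\le1+2\epsilon$ with compact support in $(0,1-\epsilon)$. Choose

$$G(\zeta)=e^{\zeta^2}\int q(v)e^{\tau\zeta v}\,dv.$$

Taking absolute values in the definition of $f$ gives $\sup_m|f(m)|\le Ce^{(1-\epsilon)\tau/4}=Cn^{(1-\epsilon)/2}$. Shifting the integral for $f(0)$ to $\operatorname{Re}\zeta=-1$ gives $|1-f(0)|\le Ce^{-v_0\tau}$, where $v_0=\min\operatorname{supp}q>0$. Thus every term of Eq. 15 except the first is $o(1/\log n)$.

Put $\hat q(u)=\int q(v)e^{iuv}dv$, which is a Schwartz function. Substituting $\zeta=iu/\tau$ in Eq. 14 gives

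$$\beta(m+1)=\frac{(-1)^m}{\pi\tau}J_m,\qquad J_m=\int e^{-2im\arctan(2u/\tau)}\,\frac{e^{-u^2/\tau^2}}{1+2iu/\tau}\,\hat q(u)\,du.$$

If $m\le\tau^2$, the phase differs from $-4mu/\tau$ by at most $6|u|^3/\tau$. The fraction differs from one by at most $2|u|/\tau+u^2/\tau^2$. Fourier inversion therefore gives $J_m=2\pi q(4m/\tau)+O(1/\tau)$, uniformly in this range.

If $m>\tau^2$, one integration by parts gives

$$|J_m|\le\frac{\tau}{4m}\int\Big|\frac{d}{du}\big[(1-2iu/\tau)e^{-u^2/\tau^2}\hat q(u)\big]\Big|\,du=O(1/\tau).$$

Hence $\sup_t|\beta(t)|\le2(1+2\epsilon)/\tau+O(\tau^{-2})$. It follows that $\limsup_nR_{n,k}\log n\le1+2\epsilon$ for every such $\epsilon$.

### B.4 Lower bounds

It suffices to take $k=\infty$. We apply Lemma 2 with observation $M$.

**The perturbation.** For $\tau\ge1$, regard $\zeta=\alpha+w/(1-w)$ as a function of $w$, and define

$$H(w)=(1-\alpha)^2(1-w)^2e^{-\tau\zeta},\qquad D(w)=\frac{H(w)-1}{\alpha+(1-\alpha)w}=\sum_{t\ge1}\eta_tw^{t-1},\qquad \eta_0=1.$$

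The function $H$ is continuous on the closed unit disk, with $H(1)=0$. Since $H(-\omega)=1$, the singularity of $D$ at $-\omega$ is removable. Thus $D$ is analytic in the disk and continuous on its closure, and its Taylor coefficients are its boundary Fourier coefficients. We show below that they are summable. It then follows that $\sum_t\eta_t=1+D(1)=0$. Also,

$$\alpha|\eta_1|=1-H(0)\to1\quad\text{as }\tau\to\infty.$$

Because $d\zeta/dw=(1-w)^{-2}$, for $|w|\le1$ and $w\ne1$ we have

$$|H(w)|\le Ce^{-\tau\operatorname{Re}\zeta},\qquad |H'(w)|\le C\tau e^{-\tau\operatorname{Re}\zeta}. \tag{16}$$

**Its effect on the records.** By Eq. 12, $\sum_mF_mx^m=H(w)$. For $|x|\le1$, we have $\operatorname{Re}\zeta\ge\alpha/2$ and $|dw/dx|\le1/\alpha$. Equation 16 and Lemma 4 give

$$\sum_m(\tau+m)^2F_m^2\le C\tau^2e^{-\alpha\tau}.$$

Take $\pi^0_t=\tau/[(\tau+t)(\tau+t+1)]$ for $t\ge0$. This sequence is decreasing and sums to one, so

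$$P^0_m\ge\sum_{t=1}^{m+1}\pi^0_t\binom{m}{t-1}\alpha^t(1-\alpha)^{m+1-t}\ge\alpha\pi^0_{m+1}\ge\frac{\alpha\tau}{6(\tau+m)^2}.$$

Consequently,

$$\sum_mF_m^2/P_m^0\le C\tau e^{-\alpha\tau}. \tag{17}$$

**Below the threshold.** On the unit circle, $|\alpha+(1-\alpha)w|\ge1-2\alpha>0$ and $\operatorname{Re}\zeta=-\rho$. Equation 16 and Lemma 4 give $\|\eta\|_1\le C\sqrt\tau e^{\rho\tau}$.

Set $\tau=\log n/(1-\alpha)$, $\epsilon=1/2$, and $S=C'\sqrt\tau e^{\rho\tau}$. Since $ne^{-(\alpha+2\rho)\tau}=1$, Eq. 17 makes the bracket in Lemma 2 at least $1/2$ when $C'$ is large. The resulting lower bound has order $\tau^{-1/2}e^{-\rho\tau}$, as required.

**At the threshold.** Set $\tau=4\lceil\tfrac12\log n\rceil$ and $N=1+\tau/4$. For $w=-e^{i\theta}$ with $|\theta|<\pi$, we have $\zeta=-\tfrac i2\tan(\theta/2)$. Hence

$$H(-e^{i\theta})=e^{iN\theta}h(\theta),\qquad h(\theta)=\cos^2(\theta/2)\exp\Big(\frac{i\tau}{2}\big[\tan(\theta/2)-\theta/2\big]\Big).$$

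It follows that

$$D(-e^{i\theta})=-2\sum_{j=0}^{N-1}e^{ij\theta}-2e^{iN\theta}E(\theta),\qquad E(\theta)=\frac{1-h(\theta)}{1-e^{i\theta}}.$$

Differentiation gives $|h'(\theta)|\le|\theta|+\tau\theta^2$, so $|1-h(\theta)|\le\min\{2,\theta^2+\tau|\theta|^3\}$. The function $E$ extends continuously and periodically, and it satisfies

$$|E|\le C\min\{|\theta|^{-1},\ |\theta|+\tau\theta^2\}\le C\tau^{1/3},\qquad |E'|\le C(1+\tau|\theta|)\le C\tau.$$

Lemma 4 with $A=C\tau^{1/3}$ bounds the sum of its absolute Fourier coefficients by $C\tau^{5/6}$. Therefore $\|\eta\|_1\le1+2N+C\tau^{5/6}$, and we may take

$$S=\tau/4+C\tau^{5/6}=\big(\tfrac12+o(1)\big)\log n.$$

Since $ne^{-\tau/2}\le1$, Eq. 17 shows that the bracket in Lemma 2 tends to one for each fixed $\epsilon$. Thus $\liminf_nR_{n,k}\log n\ge1-\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem 1. □
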